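\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Stabilization of Learning Processes through Replay Buffers:\\ Harmonic Sampling Is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replay buffers are meant to stop the oscillations that arise when a learner generates its own data. We determine which instabilities a buffer can remove and how it should be sampled. Sampling with probability inversely proportional to age gives global convergence whenever the Jacobian of the feedback from training data to new data has no real eigenvalue in $[1,\infty)$, however strong the feedback is. An equilibrium with a real eigenvalue above one cannot be stabilized by any age distribution. A nonincreasing age distribution $w$ handles all problems up to a condition number of exact order $1/\max_k kw_k$. For capacity $N$, this is $\Theta(\log N)$ under harmonic sampling, which is optimal, and it is bounded under uniform sampling. For stochastic updates along one Markov trajectory we prove almost sure convergence at the usual rate. This covers linear SARSA with no bound on the Lipschitz constant of the policy. We also give one problem on which harmonic replay converges, while uniform replay oscillates forever for every fixed or growing capacity.
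\end{abstract}

\section{Introduction}
A replay buffer (RB) stores the past observations of a reinforcement learning (RL) agent and supplies the batches on which the agent trains \citep{lin}. \citet{mnih} credited it with more than data reuse. It breaks the correlation between consecutive samples. It also averages over past behavior, and this was expected to prevent the oscillations caused by a policy that determines its own training data.

\citet{source} gave a theory of the first effect. They treated a uniformly sampled RB as a filter acting on a stochastic process and computed the covariance of its output. They closed by proposing a spectral study of instabilities and cycles in learning, and an analysis of other sampling schemes. These proposals concern the second effect. With a fixed capacity and vanishing step sizes, the RB eventually holds data from essentially one policy, and that effect disappears from the analysis. More broadly, the standard convergence guarantees under policy feedback require the feedback to be weak or monotone.

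We study the closed loop. Let $F$ map a training distribution to the distribution of the data collected by the policy trained on it. We ask for which $F$ an RB can make learning settle at a fixed point, and whether a single sampling rule serves all of them. One rule does: it gives every octave of ages about the same probability. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A universal sampling law.} Harmonic sampling converges globally for every \emph{well-posed} nonlinear $F$, in any norm and dimension (Theorem~\ref{th:main}). For smooth $F$ it suffices that $DF$ has no real eigenvalue in $[1,\infty)$. Corollaries~\ref{cor:equiv} and~\ref{cor:local} give a global and a local converse.
\item \textbf{The stabilizing power of every nonincreasing law.} Up to absolute constants, it is determined by the single number $\max_k kw_k$. The harmonic law is optimal among all laws of the same capacity (Theorem~\ref{th:range}).
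\item \textbf{Convergence and a separation in RL.} One problem-independent sampling rule makes the stochastic algorithm converge (Theorem~\ref{th:rl}). No choice of capacity achieves this under uniform sampling (Theorem~\ref{th:fifo}).
\end{enumerate}

Section~\ref{sec:setup} defines the loop and Section~\ref{sec:prop} states its stability properties. Section~\ref{sec:rl} turns to RL algorithms. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Setup for Closed-Loop Replay Analysis}\label{sec:setup}

\subsection{Replay Buffer Structure and Sampling}
At time $t$, an RB of capacity $N$ holds observations $O_{t-1},\dots,O_{t-N}$, and $O_{t-k}$ has \emph{age} $k$. A \emph{sampling law} is a probability vector $w=(w_1,\dots,w_N)$ on ages, with $w_k=0$ for $k>N$. A \emph{replay rule} specifies a law for each time. The uniform law is $w_k=1/N$. The \emph{harmonic law} is $w_k=1/(kH_N)$, where $H_N=\sum_{k\le N}1/k$. We define
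\[
\eps(w)=\max_k\, k\,w_k .
\]
For nonincreasing $w$ this is, up to constants, the largest probability of an octave $[k,2k)$. Always $\eps(w)\ge1/H_N$, with equality only for the harmonic law.

\subsection{Replay Buffer Feedback Process}
Let $\M$ be a nonempty closed convex subset of a Banach space. We think of its points as data distributions. A \emph{feedback map} is a map $F:\M\to\M$, and its fixed points are the \emph{equilibria}. If $y_t$ is the distribution entering the RB and $x_t$ is the distribution sampled from it, the loop is
\begin{equation}\label{eq:loop}
x_t=\sum_{k}w_k\,y_{t-k},\qquad \|y_t-F(x_t)\|\le\zeta\qquad(t\ge0).
\end{equation}
All $y_t$ lie in $\M$, and the initial content $(y_t)_{t<0}$ is arbitrary. The tolerance $\zeta\ge0$ accounts for sampling noise and incomplete training. Section~\ref{sec:rl} derives \eqref{eq:loop} from an actual algorithm.

\subsection{Well-Posed Feedback}
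Suppose that only a fraction $u$ of the data is collected by the agent, and the rest comes from a fixed offline distribution $q\in\M$. The feedback map becomes
\[
F_{u,q}(x)=uF(x)+(1-u)q .
\]
\begin{definition}[Well-posedness]
Let $\kappa>0$. The map $F$ is $\kappa$-well-posed if, for all $u\in[0,1]$ and $x,x',q,q'\in\M$,
\begin{equation}\label{eq:wp}
\|F(x)-F(x')\|\le\kappa\Big(\|x-F_{u,q}(x)\|+\|x'-F_{u,q'}(x')\|+(1-u)\|q-q'\|\Big).
\end{equation}
It is well-posed if this holds for some $\kappa$.
\end{definition}
The condition makes no reference to dynamics. It says that the equilibrium of each offline mixture is unique and depends in a Lipschitz way on errors and on the offline data. We call $\kappa$ the condition number. Taking $u=0$, $q=x$ and $q'=x'$ shows that $F$ is $\kappa$-Lipschitz.

\section{Replay Buffer Stability Properties}\label{sec:prop}

\subsection{Well-Posedness and the Spectrum}
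We first show that the class of well-posed maps is large.
\begin{lemma}[Sufficient conditions]\label{lem:wp}
Each of the following implies that $F$ is well-posed.
\begin{enumerate}
\item $\M\subset\R^n$ is compact, $F$ is $C^1$ on a neighborhood of $\M$, and for every $x\in\M$ the Jacobian $DF(x)$ has no real eigenvalue in $[1,\infty)$.
\item The space is Hilbert, $F$ is Lipschitz, and for some $c\in(0,1]$ we have $\langle F(x)-F(x'),x-x'\rangle\le(1-c)\|x-x'\|^2$ for all $x,x'$.
\item The space is Hilbert and $F=-M_1\circ M_2$, where $M_1$ is monotone, $M_2$ is strongly monotone, and both are Lipschitz.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:wp}. Part 2 is the classical regime, in which damping already gives convergence. Parts 1 and 3 allow complex eigenvalues with arbitrarily large real part. An eigenvalue with real part above one makes the equilibrium unstable for the damped dynamics $\dot x=F(x)-x$.

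\subsection{Global Convergence}
The next theorem is our main result on the loop.
\begin{theorem}[Stabilization]\label{th:main}
Let $F$ be $\kappa$-well-posed, and let $w$ be a nonincreasing law of capacity $N$ with $\kappa\,\eps(w)\le1/16$. Then $F$ has a unique equilibrium $x^*$. If \eqref{eq:loop} holds up to time $t\ge N$, then
\[
\|y_t-x^*\|\le e^{8\kappa}\Big(2^{-\lfloor t/N\rfloor}D+2(1+\kappa)\zeta\Big),
\]
where $D=\operatorname{diam}\{y_s:-N\le s<N\}$. In particular, this holds for the harmonic law whenever $N\ge e^{16\kappa}$.
\end{theorem}
The proof is in Appendix~\ref{app:main}, and its idea is the following. Consider a fluctuation on time scale $h$. Data younger than $h$ follow it and act as on-policy data. Data older than $h$ average it out and act as offline data. On this scale the learner therefore faces the mixture $F_{u,q}$ with $u=w_1+\dots+w_h$. That mixture has just one equilibrium, so it cannot sustain the fluctuation. Only ages comparable to $h$ introduce a lag, and their total probability is $O(\eps(w))$.

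The hypothesis on $F$ cannot be weakened if convergence is to survive offline data and small errors. Call a replay rule \emph{$C$-stable} for a map if there is a point $x^*$ such that, for every $\zeta\ge0$, every solution of \eqref{eq:loop} under this rule satisfies $\limsup_t\|y_t-x^*\|\le C\zeta$.
\begin{corollary}[Universality]\label{cor:equiv}
For a Lipschitz feedback map $F$, the following are equivalent.
\begin{enumerate}
\item $F$ is well-posed.
\item For some $C$ and all large $N$, the harmonic law is $C$-stable for every $F_{u,q}$.
\item For some $C$, every $F_{u,q}$ has a $C$-stable replay rule. The rule may depend on $F$, $u$, $q$ and the trajectory.
\end{enumerate}
\end{corollary}
Near a single equilibrium the answer is purely spectral.
\begin{corollary}[Local dichotomy]\label{cor:local}
Let $x^*$ be an interior equilibrium of a $C^1$ feedback map in $\R^n$, and suppose that $1$ is not an eigenvalue of $J=DF(x^*)$. Let $\zeta=0$.
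\begin{enumerate}
\item If $J$ has no real eigenvalue above one, then $x^*$ is locally exponentially stable under the harmonic law for all large $N$.
\item Otherwise $x^*$ is unstable under every law, and under every time-varying rule the linearized loop has a solution that does not decay.
\end{enumerate}
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:cor}. Thus replay can remove every rotational instability. It cannot remove a self-reinforcing one, in which a deviation returns amplified in the same direction.

\subsection{The Range of a Sampling Law}
Let the \emph{range} $\kappa^*(w)$ be the supremum of those $\kappa$ for which, for every $\kappa$-well-posed map, every solution of \eqref{eq:loop} with $\zeta=0$ converges to the equilibrium.
\begin{theorem}[Range and optimality]\label{th:range}\leavevmode
\begin{enumerate}
\item Every nonincreasing law satisfies $\dfrac1{16\,\eps(w)}\le\kappa^*(w)\le\dfrac4{\eps(w)}$.
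\item Every law of capacity $N$ satisfies $\kappa^*(w)\le\frac4\pi\ln(4N)$. The harmonic law attains $\kappa^*(w)\ge H_N/16$.
\item Fix a deterministic replay rule, chosen in advance and of unlimited capacity. Let $\M=\mathbb C$, $\zeta=0$ and $y_s=1$ for $s<0$. If $|y_t|\le1/2$ for every $\kappa$-well-posed map $F(x)=\lambda x$, then $2t+3\ge\cosh(\kappa/4)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:range}. The uniform law has $\eps(w)=1$, so its range is at most $4$ at every capacity. Geometric recency weights also have bounded range, as do the power laws $w_k\propto k^{-p}$ with fixed $p\ge0$, $p\ne1$. Parts 2 and 3 show that capacity and time exponential in $\kappa$, as in Theorem~\ref{th:main}, are necessary in the worst case.

\section{Harmonic Replay in Reinforcement Learning}\label{sec:rl}
We now let the agent follow one trajectory and make one stochastic update per observation.

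\subsection{Setup for the Controlled Markov Process}
Observations take values in a finite set $\mathcal O$, and parameters lie in a compact convex set $\Theta\subset\R^d$. Under parameter $\theta$ the observations have transition matrix $P_\theta$ and stationary distribution $\mu_\theta$. The update direction for observation $o$ is $f(\theta,o)\in\R^d$. We write
\[
\bar f(\theta,m)=\sum_o m(o)f(\theta,o),\qquad \M=\operatorname{conv}\{\mu_\theta:\theta\in\Theta\}.
\]
\begin{assumption}\label{as:mix}
$P_\theta$ and $f(\theta,o)$ are Lipschitz in $\theta$. There are $C<\infty$ and $\rho<1$ with $\|P_\theta^n(o,\cdot)-\mu_\theta\|_1\le C\rho^n$ for all $\theta,o,n$.
\end{assumption}
\begin{assumption}\label{as:learn}
There is $c>0$ such that each $m\in\M$ has a point $G(m)\in\Theta$ with $\bar f(G(m),m)=0$ and
\[
\langle\theta-G(m),\bar f(\theta,m)\rangle\le-c\|\theta-G(m)\|^2\qquad\text{for all }\theta\in\Theta.
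\]
\end{assumption}
Assumption~\ref{as:learn} says that the learner converges when its data are frozen. It does not limit the strength of the feedback. The feedback map is $F(m)=\mu_{G(m)}$. Its equilibria correspond to the solutions of the on-policy equation $\bar f(\theta,\mu_\theta)=0$.

\subsection{Stochastic Approximation with RB Samples Algorithm}
\begin{algorithm}[h]
\caption{Stochastic approximation with age-weighted replay}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\theta_1=\theta_0\in\Theta$. Collect $O_0$ under $\theta_0$ and store it.
\FOR{$t=1,2,\dots$}
\STATE Draw ages $k_1,\dots,k_K$, each with law $w_t$ on $\{1,\dots,t\}$, using fresh randomness.
\STATE Set $Y_t=\frac1K\sum_{i=1}^K f(\theta_t,O_{t-k_i})$.
\STATE Set $\theta_{t+1}=\Gamma(\theta_t+\alpha_tY_t)$, where $\Gamma$ is the projection onto $\Theta$.
\STATE Collect $O_t\sim P_{\theta_t}(O_{t-1},\cdot)$ and store it.
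\ENDFOR
\end{algorithmic}
\end{algorithm}
The batch size $K\ge1$ is arbitrary, and the ages within a batch may be dependent. We fix $1/2<a<b<1$ and $t_0\ge0$, and use step sizes $\alpha_t=(t+t_0)^{-a}$. \emph{Harmonic replay} is the rule
\begin{equation}\label{eq:rule}
w_{t,k}=\frac1{Z_t\,(k+t^b)}\quad(1\le k\le t),\qquad Z_t=\sum_{k=1}^t\frac1{k+t^b}.
\end{equation}
The offset $t^b$ makes the sampled distribution change slowly enough for the learner to follow it. Nothing in the rule depends on the problem.

\subsection{Convergence of Algorithm~\ref{alg}}
\begin{theorem}[Convergence under harmonic replay]\label{th:rl}
Let Assumptions~\ref{as:mix} and~\ref{as:learn} hold, and let $F$ be well-posed. Then $\bar f(\theta,\mu_\theta)=0$ has a unique solution $\theta^*\in\Theta$. From every initial condition, Algorithm~\ref{alg} with rule \eqref{eq:rule} satisfies
\[
\big(\E\|\theta_t-\theta^*\|^4\big)^{1/4}=O(\sqrt{\alpha_t}),
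\]
and $\theta_t\to\theta^*$ with probability one.
\end{theorem}
The proof is in Appendix~\ref{app:rl}. The order $\sqrt{\alpha_t}$ is the usual one for stochastic approximation on independent data without feedback. The constant depends on the problem and can be very large.

We apply the theorem to linear SARSA in a finite Markov decision process with discount $\gamma\in[0,1)$, rewards $|r|\le1$ and features $\|\phi\|\le1$. An observation is $o=(S,A,S',A')$, where $A'$ is drawn from the current policy $\pi_\theta$, and
\[
f(\theta,o)=\big(r(S,A)+\gamma\phi(S',A')^\top\theta-\phi(S,A)^\top\theta\big)\,\phi(S,A).
\]
Let $B_m=\E_m[\phi(S,A)(\phi(S,A)-\gamma\phi(S',A'))^\top]$.
\begin{corollary}[Linear SARSA]\label{cor:sarsa}
Let $\pi_\theta$ be $C^1$ in $\theta\in\R^d$ and always induce an irreducible aperiodic state chain. Suppose that $\E_{\mu_\theta}[\phi\phi^\top]\succeq c_0I$ on $\Theta$ for some $c_0>0$, and that $\Theta$ contains the ball of radius $1/((1-\gamma)c_0)$ around the origin. Then Assumptions~\ref{as:mix} and~\ref{as:learn} hold. If in addition, for every $m\in\M$, the $d\times d$ matrix
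\[
J(m)=B_m^{-1}\sum_o f(\theta,o)\,\nabla_\theta\mu_\theta(o)^\top\Big|_{\theta=G(m)}
\]
has no real eigenvalue in $[1,\infty)$, then the conclusion of Theorem~\ref{th:rl} holds.
\end{corollary}
The proof is in Appendix~\ref{app:sarsa}. A sufficiently small Lipschitz constant of the policy gives $\|J(m)\|<1$. The corollary needs no bound on $\|J(m)\|$.

\subsection{Oscillation under Uniform Replay}\label{sec:ex}
A \emph{capacity schedule} is a deterministic sequence with $N_1=1$ and $N_{t+1}-N_t\in\{0,1\}$. \emph{Uniform replay} takes $w_t$ uniform on $\{1,\dots,N_t\}$. This includes training on the latest stored sample, every fixed capacity, every growing capacity, and the full history.

Consider the following contextual bandit. Let $d=121$ and $\beta=10^7$; we have not optimized these constants. Let $e_1,\dots,e_d$ be the standard basis and put $e_{d+1}=-e_1$. The states $(i,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$ are independent and uniform, and the actions are $A=\pm1$. Set
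\[
\phi=Ae_i+\sigma e_{i+1},\qquad r=2\sigma A,\qquad \pi_\theta(A\mid i,\sigma)\propto\exp(\beta\,\phi^\top\theta).
\]
We run SARSA with $\gamma=0$, which coincides with Q-learning. Thus $o=(i,\sigma,A)$ and $f(\theta,o)=(r-\phi^\top\theta)\phi$. We take $\Theta=[-2,2]^d$.

\begin{theorem}[No capacity suffices]\label{th:fifo}
On this problem, Algorithm~\ref{alg} behaves as follows.
\begin{enumerate}
\item Under harmonic replay, $\theta_t\to0$ with probability one, for every $\theta_0$ and $t_0$.
\item Under uniform replay from $\theta_0=(-1,\dots,-1)$, the event
\[
\limsup_t\theta^i_t\ge0.99\quad\text{and}\quad\liminf_t\theta^i_t\le-0.99\quad\text{for every coordinate }i
\]
has probability tending to one as $t_0\to\infty$, uniformly over all capacity schedules.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:fifo}. The example has independent states and no bootstrapping, so the failure is due to policy feedback alone.

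\section{Related Work}\label{sec:related}
\textbf{Convergence under policy feedback:} Linear SARSA is known to converge when the Lipschitz constant of the policy is small \citep{perkins,melo,zou}. For large constants, \citet{zhang} prove convergence to a region and describe the behavior in this regime as an open problem. Corollary~\ref{cor:sarsa} gives convergence to a point in that regime, under a spectral condition and with replay. In performative prediction, \citet{perdomo} prove convergence of retraining under a contraction condition. \citet{khorsandi} retrain on mixtures of past datasets, which is a loop of the form \eqref{eq:loop}. They enlarge the admissible sensitivity by a constant factor and give lower bounds on the rate. Theirs is the closest model to ours in the learning literature.

\textbf{Averaged iterations and long memory:} Iterations with general averaging weights go back to \citet{mann}. Their usual two-term form converges for a linear map only if the map is strictly pseudocontractive \citep{belgioioso}. Two classical linear facts suggested the region $\mathbb C\setminus[1,\infty)$ to us. The summation methods of Lindel\"of and Mittag-Leffler sum the geometric series on that region \citep{hardy}. The unstable sector of a linear fractional differential equation shrinks to a ray as its order tends to zero \citep{matignon}. Power-law memory in learning dynamics was studied by \citet{lubashevsky}. We are not aware of an earlier global nonlinear result like Theorem~\ref{th:main}, or of the characterization in Theorem~\ref{th:range}. The degree argument in Lemma~\ref{lem:wp} is of the kind used by \citet{kellogg}. The ring in Section~\ref{sec:ex} adapts the matching-pennies game of \citet{jordan}.

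\textbf{Replay buffer analysis:} \citet{source} analyze the uniform filter and prove convergence of an actor-critic with a buffer of fixed capacity. \citet{nakul} use multiscale replay to counter Markovian dependence in a given buffer. \citet{deeper} and \citet{fedus} study the effect of capacity experimentally. \citet{kaplanis} propose a cascade of buffers whose retention decays roughly like $1/t$, and evaluate it empirically as a remedy for forgetting. The idea of spreading replay over many time scales is therefore not new. Our contribution is to prove what it stabilizes and that it is optimal for this purpose.

\section{Conclusions}\label{sec:concl}
We identified the feedback instabilities that a replay buffer can remove, and showed that one sampling law removes all of them. Capacity alone does not provide this ability. It comes from limiting the probability of every single time scale. Our results concern convergence to the on-policy equilibrium and make no claim about the return of its policy. Two directions remain open.
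\begin{enumerate}
\item \textbf{Less regular learners.} Assumption~\ref{as:learn} excludes deep networks and general actor-critic methods, for which training on frozen data need not have a unique limit.
\item \textbf{Problems that are not well-posed.} If real eigenvalues above one occur only away from an equilibrium, Corollary~\ref{cor:local} still gives local stability. We do not know the global behavior of harmonic replay in this case.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem[Belgioioso et~al.(2018)]{belgioioso} G. Belgioioso, F. Fabiani, F. Blanchini, S. Grammatico. On the convergence of discrete-time linear systems: A linear time-varying Mann iteration converges iff the operator is strictly pseudocontractive. arXiv:1803.10469, 2018.
\bibitem[Benveniste et~al.(1990)]{bmp} A. Benveniste, M. M\'etivier, P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
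\bibitem[Di~Castro~Shashua et~al.(2022)]{source} S. Di Castro Shashua, S. Mannor, D. Di Castro. Analysis of stochastic processes through replay buffers. \emph{ICML}, 2022.
\bibitem[Fedus et~al.(2020)]{fedus} W. Fedus et al. Revisiting fundamentals of experience replay. \emph{ICML}, 2020.
\bibitem[Hardy(1949)]{hardy} G. H. Hardy. \emph{Divergent Series}. Oxford, 1949.
\bibitem[Jordan(1993)]{jordan} J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. \emph{Games and Economic Behavior} 5, 1993.
\bibitem[Kaplanis et~al.(2020)]{kaplanis} C. Kaplanis, C. Clopath, M. Shanahan. Continual reinforcement learning with multi-timescale replay. arXiv:2004.07530, 2020.
\bibitem[Kellogg(1976)]{kellogg} R. B. Kellogg. Uniqueness in the Schauder fixed point theorem. \emph{Proc. AMS} 60, 1976.
\bibitem[Khorsandi et~al.(2025)]{khorsandi} P. Khorsandi, R. Gupta, M. Mofakhami, S. Lacoste-Julien, G. Gidel. Tight lower bounds and improved convergence in performative prediction. \emph{NeurIPS}, 2025.
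\bibitem[Lin(1993)]{lin} L.-J. Lin. \emph{Reinforcement Learning for Robots Using Neural Networks}. PhD thesis, Carnegie Mellon University, 1993.
\bibitem[Lubashevsky and Kanemoto(2010)]{lubashevsky} I. Lubashevsky, S. Kanemoto. Scale-free memory model for multiagent reinforcement learning. Mean field approximation and rock-paper-scissors dynamics. \emph{Eur. Phys. J. B}, 2010. arXiv:0911.2406.
\bibitem[Mann(1953)]{mann} W. R. Mann. Mean value methods in iteration. \emph{Proc. AMS} 4, 1953.
\bibitem[Matignon(1996)]{matignon} D. Matignon. Stability results for fractional differential equations with applications to control processing. \emph{Computational Engineering in Systems Applications}, 1996.
\bibitem[Melo et~al.(2008)]{melo} F. Melo, S. Meyn, M. I. Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.
\bibitem[Mnih et~al.(2013)]{mnih} V. Mnih et al. Playing Atari with deep reinforcement learning. arXiv:1312.5602, 2013.
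\bibitem[Nakul et~al.(2026)]{nakul} M. Nakul, T. Li, A. Pananjady. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502, 2026.
\bibitem[Perdomo et~al.(2020)]{perdomo} J. Perdomo, T. Zrnic, C. Mendler-D\"unner, M. Hardt. Performative prediction. \emph{ICML}, 2020.
\bibitem[Perkins and Precup(2002)]{perkins} T. Perkins, D. Precup. A convergent form of approximate policy iteration. \emph{NIPS}, 2002.
\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr} J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automatic Control} 42, 1997.
\bibitem[Zhang and Sutton(2017)]{deeper} S. Zhang, R. Sutton. A deeper look at experience replay. arXiv:1712.01275, 2017.
\bibitem[Zhang et~al.(2023)]{zhang} S. Zhang, R. Tachet des Combes, R. Laroche. On the convergence of SARSA with linear function approximation. \emph{ICML}, 2023.
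\bibitem[Zou et~al.(2019)]{zou} S. Zou, T. Xu, Y. Liang. Finite-sample analysis for SARSA with linear function approximation. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Well-Posedness and Stabilization Proofs}

\subsection{Proof of Lemma~\ref{lem:wp}}\label{app:wp}
\begin{proof}
Let $R$ denote the sum in parentheses in \eqref{eq:wp}. Write $\Delta x=x-x'$ and $\Delta F=F(x)-F(x')$. The triangle inequality gives
\begin{equation}\label{eq:R}
R\ge\|\Delta x-u\Delta F\|.
\end{equation}
In each case $F$ is Lipschitz, so it suffices to bound $R$ below by a positive multiple of $\|\Delta x\|$.

\textbf{Part 1.} The matrices $I-uDF(x)$ are invertible on the compact set $[0,1]\times\M$, and $DF$ is uniformly continuous on $\M$. Hence there are $c,r>0$ such that
\begin{equation}\label{eq:locinj}
\|\Delta x-u\Delta F\|\ge c\|\Delta x\|\quad\text{whenever }\|\Delta x\|\le r,\ u\in[0,1].
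\end{equation}
We claim that each $F_{u,q}$ has exactly one fixed point. Let $\Pi$ be the Euclidean projection onto $\M$ and let $g=F_{u,q}\circ\Pi$. Since $g$ is bounded, $I-g$ has Brouwer degree one on a large ball. Let $x$ be a zero of $I-g$; it lies in $\M$. For $s\in[0,1]$, any zero $z$ of
\[
z\mapsto z-(1-s)x-s\,g(z)
\]
lies in $\M$ and satisfies $z-x=su(F(z)-F(x))$. By \eqref{eq:locinj}, the only such zero within distance $r$ of $x$ is $x$. So $x$ is isolated and, by homotopy invariance, has index one. The indices add up to one, which proves the claim.

If $R=0$, then $x$ and $x'$ are both fixed by $F_{u,q}$, so $x=x'$. Thus $R$ has a positive lower bound on the compact set of tuples $(u,x,x',q,q')$ with $\|\Delta x\|\ge r$. For $\|\Delta x\|\le r$ we use \eqref{eq:R} and \eqref{eq:locinj}.

\textbf{Part 2.} We have $\langle\Delta x-u\Delta F,\Delta x\rangle\ge c\|\Delta x\|^2$.

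\textbf{Part 3.} Let $\Delta p=M_2(x)-M_2(x')$. Monotonicity of $M_1$ gives $\langle-\Delta F,\Delta p\rangle\ge0$. Hence $\langle\Delta x-u\Delta F,\Delta p\rangle\ge c\|\Delta x\|^2$ for some $c>0$, while $\|\Delta p\|\le C\|\Delta x\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
\begin{proof}
Write $\eps=\eps(w)$. Define
\[
u_h=\sum_{k\le h}w_k,\qquad \omega_h=e^{8\kappa u_h},\qquad V_t=\max_{1\le h\le N}\frac{\|y_t-y_{t-h}\|}{\omega_h}.
\]
We have $8\kappa w_k\le1/(2k)$. Summing this bound gives
\begin{equation}\label{eq:om1}
\omega_j\le\omega_h\sqrt{j/h}\qquad(j\ge h).
\end{equation}
Since $1-e^{-x}\ge3x/4$ on $[0,1/2]$, we also have $\omega_k-\omega_{k-1}\ge6\kappa w_k\omega_k$. Therefore
\begin{equation}\label{eq:om2}
\kappa\sum_{k\le h}w_k\omega_k\le\omega_h/6 .
\end{equation}
Fix $t\ge N$ and $1\le h\le N$. Put $t'=t-h$ and $u=u_h$. For $s\in\{t,t'\}$, convexity gives $q_s\in\M$ with $(1-u)q_s=\sum_{k>h}w_ky_{s-k}$.

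\textbf{Young data.} For $s\in\{t,t'\}$,
\[
x_s-F_{u,q_s}(x_s)=\sum_{k\le h}w_k(y_{s-k}-y_s)+u\,(y_s-F(x_s)).
\]
By \eqref{eq:om2},
\begin{equation}\label{eq:young}
\kappa\|x_s-F_{u,q_s}(x_s)\|\le\omega_hV_s/6+\kappa\zeta .
\end{equation}

\textbf{Old data.} The sums defining $q_t$ and $q_{t'}$ have the same total weight. Subtracting $y_{t'}$ from every term gives
\[
(1-u)(q_t-q_{t'})=\sum_{j=1}^hw_{j+h}(y_{t'-j}-y_{t'})-\sum_{j>h}(w_j-w_{j+h})(y_{t'-j}-y_{t'}).
\]
Only $j\le N$ contribute, and $w_j-w_{j+h}\ge0$. By \eqref{eq:om1} the norm is at most $\omega_hV_{t'}S$, where
\begin{align*}
S&=\sum_{h<j\le2h}w_j+\sum_{j>h}(w_j-w_{j+h})\sqrt{j/h}\\
&=\sum_{h<j\le2h}w_j+\sum_{h<j\le2h}w_j\sqrt{j/h}+\sum_{j>2h}w_j\frac{\sqrt j-\sqrt{j-h}}{\sqrt h}\\
&\le\eps\big(\ln2+2(\sqrt2-1)+\sqrt2\big)\le3\eps .
\end{align*}
In the last line we used $w_j\le\eps/j$ and $\sqrt j-\sqrt{j-h}\le h/\sqrt j$, and compared the sums with integrals. Hence
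\begin{equation}\label{eq:old}
\kappa(1-u)\|q_t-q_{t'}\|\le\tfrac3{16}\,\omega_hV_{t'} .
\end{equation}

\textbf{Contraction.} We insert \eqref{eq:young} and \eqref{eq:old} into \eqref{eq:wp} and obtain
\[
\|y_t-y_{t'}\|\le\omega_h\big(\tfrac16V_t+\tfrac{17}{48}V_{t'}\big)+2(1+\kappa)\zeta .
\]
Dividing by $\omega_h\ge1$, maximizing over $h$ and rearranging gives
\[
V_t\le\tfrac12\max_{t-N\le s<t}V_s+3(1+\kappa)\zeta .
\]
Since $V_s\le D$ for $0\le s<N$, induction yields
\begin{equation}\label{eq:V}
V_t\le2^{-\lfloor t/N\rfloor}D+6(1+\kappa)\zeta .
\end{equation}

\textbf{The equilibrium.} By \eqref{eq:V}, a solution with $\zeta=0$ has summable increments. Its limit $x^*$ is a fixed point, because $F$ is continuous. Condition \eqref{eq:wp} with $u=1$ and $x'=x^*$ reads $\|F(x)-x^*\|\le\kappa\|x-F(x)\|$, which gives uniqueness. For a general solution, this inequality and \eqref{eq:young} with $h=N$ give
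\[
\|y_t-x^*\|\le e^{8\kappa}V_t/6+(1+\kappa)\zeta .
\]
Together with \eqref{eq:V}, this proves the bound. For the harmonic law, $1/\eps=H_N\ge\ln N$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:equiv} and~\ref{cor:local}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Let $F$ be $\kappa$-well-posed. For $v\in[0,1]$ and $p\in\M$ we have $(F_{u,q})_{v,p}=F_{uv,\tilde p}$, where $\tilde p\in\M$ satisfies
\[
(1-uv)\tilde p=v(1-u)q+(1-v)p .
\]
Moreover $(1-uv)\|\tilde p-\tilde p'\|=(1-v)\|p-p'\|$. Hence $F_{u,q}$ is $\kappa$-well-posed, and Theorem~\ref{th:main} shows that 1 implies 2. Clearly 2 implies 3.

Assume 3, and let $x^*$ be the limit point for $F_{u,q}$. Under any rule, the constant sequence $y_t\equiv x$ solves the loop for $F_{u,q}$ with $\zeta=\|x-F_{u,q}(x)\|$. So $\|x-x^*\|\le C\|x-F_{u,q}(x)\|$ for every $x$. We apply this to $x$ and to $x'$, and use
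\[
\|x'-F_{u,q}(x')\|\le\|x'-F_{u,q'}(x')\|+(1-u)\|q-q'\|.
\]
Since $F$ is Lipschitz, \eqref{eq:wp} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
In case 1, \eqref{eq:R} shows that $x\mapsto Jx$ is $\kappa$-well-posed on $\R^n$ for any positive $\kappa\ge\max_u\|J(I-uJ)^{-1}\|$. By Theorem~\ref{th:main}, for large $N$ all solutions of the linearized loop tend to zero. Its companion matrix thus has spectral radius below one, which gives local exponential stability.

In case 2, let $Jv=\lambda v$ with $\lambda>1$ and $v\ne0$. There is $z\in(0,1)$ with $\sum_kw_kz^k=1/\lambda$. Then $z^{-t}v$ solves the linearized loop, so the companion matrix has the eigenvalue $1/z>1$ and $x^*$ is unstable. Under a time-varying rule, the linearized loop with constant initial content $v$ has $y_t=c_tv$ with $c_t\ge1$, by induction.
\end{proof}

\section{Proof of Theorem~\ref{th:range}: Range and Optimality}\label{app:range}
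\begin{proof}
The lower bounds on $\kappa^*$ follow from Theorem~\ref{th:main}. For the other bounds, \eqref{eq:R} shows that $F(x)=x/\mu$ on $\mathbb C$ is $\kappa$-well-posed whenever $|\operatorname{Im}\mu|\ge1/\kappa$, since $|\Delta x-u\Delta F|=|\mu-u|\,|\Delta F|$.

Let $W(z)=\sum_kw_kz^k$ and $B=\max_{|z|\le1}|\operatorname{Im}W(z)|>0$. The maximum is attained at some $z_0$ with $|z_0|=1$. For $\mu=W(z_0)$, the sequence $y_t=z_0^{-t}$ solves the loop and does not tend to zero. Hence $\kappa^*(w)\le1/B$.

The function $W$ maps the open unit disc into the strip $|\operatorname{Im}|<B$. The map $z\mapsto\frac{2B}\pi\log\frac{1+z}{1-z}$ is conformal from the disc onto that strip. As $W$ is real on $[0,1)$, the Schwarz--Pick lemma gives
\begin{equation}\label{eq:sp}
(1-r^2)W'(r)\le4B/\pi\qquad(0\le r<1).
\end{equation}

\textbf{Part 1.} Fix $k$ and take $r^2=(k-1)/(k+1)$, so that $r^{k-1}\ge1/e$ (with $0^0=1$). Since $w$ is nonincreasing, $W'(r)\ge w_kr^{k-1}k(k+1)/2$. Then \eqref{eq:sp} gives $kw_k\le4eB/\pi$. Thus $1/B\le4/\eps(w)$.

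\textbf{Part 2.} Integrating \eqref{eq:sp} gives $W(r)\le\frac{2B}\pi\ln\frac{1+r}{1-r}$. At $r=1-1/(2N)$ we have $W(r)\ge r^N\ge1/2$. Hence $1/B\le\frac4\pi\ln(4N)$.

\textbf{Part 3.} By induction, $y_t=p_t(\lambda)$, where $p_t$ is a convex combination of $\lambda,\dots,\lambda^{t+1}$. Consider the rectangle
\[
1/4\le\operatorname{Re}\mu\le3/4,\qquad|\operatorname{Im}\mu|\le1/\kappa .
\]
On it the subharmonic function $\log_2|p_t(1/\mu)|$ is at most $2t+2$. By hypothesis it is at most $-1$ on the horizontal sides. The harmonic function
\[
g(\mu)=\frac{2\cosh(\kappa(\operatorname{Re}\mu-\frac12))\cos(\kappa\operatorname{Im}\mu)}{\cosh(\kappa/4)}
\]
is nonnegative on the rectangle and at least one on the vertical sides. The maximum principle gives $\log_2|p_t(1/\mu)|\le-1+(2t+3)g(\mu)$. At $\mu=1/2$ we have $p_t(2)\ge2$, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{th:rl}: Convergence under Harmonic Replay}\label{app:rl}
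\begin{proof}
Write $\|X\|_4=(\E\|X\|^4)^{1/4}$ and $p=a/2$. Let $\mathcal F_t$ be generated by $\theta_0,\dots,\theta_t$ and $O_0,\dots,O_{t-1}$. With $\mathbf 1_o$ the point mass at $o$, define
\[
y_t=\mu_{\theta_t},\qquad x_t=\sum_kw_{t,k}\,y_{t-k},\qquad m_t=\sum_kw_{t,k}\mathbf 1_{O_{t-k}} .
\]
The updates $Y_t$ are bounded, and $\E[Y_t\mid\mathcal F_t]=\bar f(\theta_t,m_t)$.

\textbf{Step 1: regularity.} The function $g_\theta(o)=\sum_{n\ge0}(P_\theta^n(o,\cdot)-\mu_\theta)$ solves the Poisson equation
\[
g_\theta(o)-(P_\theta g_\theta)(o)=\mathbf 1_o-\mu_\theta .
\]
Let $\Pi_\theta$ be the matrix with all rows equal to $\mu_\theta$, and let $Q_\theta=(I-P_\theta+\Pi_\theta)^{-1}$. Assumption~\ref{as:mix} bounds $Q_\theta$ uniformly. The identity $\mu_{\theta'}-\mu_\theta=\mu_{\theta'}(P_{\theta'}-P_\theta)Q_\theta$ shows that $\mu_\theta$ is Lipschitz. Hence so are $Q_\theta$ and $g_\theta=Q_\theta-\Pi_\theta$. Assumption~\ref{as:learn} gives
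\[
c\|G(m')-G(m)\|\le\|\bar f(G(m'),m)\|=\|\bar f(G(m'),m-m')\|,
\]
so $G$ is Lipschitz. Let $x^*$ be the unique equilibrium of $F$ and put $\theta^*=G(x^*)$. The on-policy equation is equivalent to $\theta=G(\mu_\theta)$, so $\theta^*$ is its unique solution.

\textbf{Step 2: the weights.} Each $w_t$ is nonincreasing, $Z_t\to\infty$, and
\begin{equation}\label{eq:w}
\eps(w_t)\le\frac1{Z_t},\qquad w_{t,1}\le\frac{t^{-b}}{Z_t},\qquad\|w_s-w_n\|_1\le\frac{4\ln(s/n)}{Z_n}\quad(n\le s).
\end{equation}
For the last bound, the unnormalized weights differ in $\ell_1$ by at most
\[
\sum_{k\ge1}\Big(\frac1{k+n^b}-\frac1{k+s^b}\Big)+\sum_{n<k\le s}\frac1k\le2\ln(s/n),
\]
and normalization multiplies this by at most $2/Z_n$.

\textbf{Step 3: noise in the buffer.} We use the standard decomposition of \citet{bmp}. Put $h_j=P_{\theta_j}g_{\theta_j}$. For $j\ge1$,
\begin{align*}
\mathbf 1_{O_j}-y_j={}&\big[g_{\theta_j}(O_j)-h_j(O_{j-1})\big]+\big[h_{j-1}(O_{j-1})-h_j(O_j)\big]\\
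&+\big[(h_j-h_{j-1})(O_{j-1})\big].
\end{align*}
We sum with weights $w_{s,s-j}$. The first terms are bounded martingale differences, and by Azuma's inequality they contribute $O(\sqrt{w_{s,1}})$ in $L^4$. The second terms and the term $j=0$ contribute $O(w_{s,1})$, by summation by parts. The third term is $O(j^{-a})$. Since $w_{s,s-j}=O(1/s)$ for $j\le s/2$, these terms contribute $O(s^{-a})$. As $b>a$,
\begin{equation}\label{eq:noise}
\|m_s-x_s\|_4\le Cs^{-p}.
\end{equation}

\textbf{Step 4: the induction hypothesis.} We will find $M$ such that
\begin{equation}\label{eq:ind}
\|y_j-x^*\|_4\le M(j+1)^{-p}
\end{equation}
for all $j$. Suppose that it holds for all $j<t$. Below, constants $C$ and quantities $o(1)$, taken as $t\to\infty$, do not depend on $M$. We write $\mathcal E_t$ for any bound of the form $(C+o(1)M)t^{-p}$.

Let $\nu,\nu'$ be deterministic probability vectors on $\{0,\dots,t-1\}$. Suppose that $\|\nu-\nu'\|_1=o(1)$ and that their entries with $j\le t/8$ are uniformly $o(1/t)$. Subtracting $x^*$ from each $y_j$ and splitting the sum at $t/8$ gives
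\begin{equation}\label{eq:cmp}
\Big\|\sum_j(\nu_j-\nu'_j)y_j\Big\|_4\le o(1)Mt^{-p}.
\end{equation}
By \eqref{eq:w}, the vectors $\nu_j=w_{r,r-j}$ with $t/4\le r\le t$ satisfy the condition on the entries.

\textbf{Step 5: the learner follows the buffer.} Let $t/2\le s\le t$, $\ell=\lceil t^b\rceil$ and $r_0=s-\ell$. For large $t$ we have $r_0\ge t/4$. For $r_0\le r\le s$, the weight vectors of $x_r$ and $x_{r_0}$, indexed by time, differ in $\ell_1$ by at most
\[
\|w_r-w_{r_0}\|_1+2\ell\,w_{r_0,1}=o(1).
\]
By \eqref{eq:cmp} and \eqref{eq:noise}, both $\|x_r-x_{r_0}\|_4$ and $\|m_r-x_{r_0}\|_4$ are at most $\mathcal E_t$.

Put $\Delta_r=\theta_r-G(x_{r_0})$, which is $\mathcal F_r$-measurable. We use that $\Gamma$ is nonexpansive, together with
\[
\|\Delta+v\|^4\le\|\Delta\|^4+4\|\Delta\|^2\langle\Delta,v\rangle+8\|\Delta\|^2\|v\|^2+3\|v\|^4 .
\]
Assumption~\ref{as:learn} at $x_{r_0}\in\M$, followed by Young's inequality, gives
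\begin{align*}
\E[\|\Delta_{r+1}\|^4\mid\mathcal F_r]
&\le(1-4c\alpha_r)\|\Delta_r\|^4+C\alpha_r\|\Delta_r\|^3\|m_r-x_{r_0}\|+C\alpha_r^2\|\Delta_r\|^2+C\alpha_r^4\\
&\le(1-2c\alpha_r)\|\Delta_r\|^4+C\alpha_r\big(\|m_r-x_{r_0}\|^4+\alpha_r^2\big).
\end{align*}
Iterating from $r_0$ to $s$,
\[
\E\|\Delta_s\|^4\le Ce^{-2c\alpha_t\ell}+C\max_{r_0\le r<s}\big(\|m_r-x_{r_0}\|_4^4+\alpha_r^2\big).
\]
The first term decays faster than any power of $t$, because $b>a$. Hence
\begin{equation}\label{eq:track}
\|\theta_s-G(x_s)\|_4\le\mathcal E_t,\qquad\|y_s-F(x_s)\|_4\le\mathcal E_t\qquad(t/2\le s\le t).
\end{equation}

\textbf{Step 6: closing the loop.} Fix an integer $L\ge1$ with $4e^{8\kappa}2^{-L}\le1/8$, and let $n=\lfloor t/(2L+2)\rfloor$. Then $t-(L+1)n\ge t/2$. For $t-Ln\le s\le t$, \eqref{eq:w} gives $\|w_s-w_n\|_1=o(1)$. By \eqref{eq:cmp} and \eqref{eq:track},
\[
\Big\|y_s-F\Big(\sum_kw_{n,k}\,y_{s-k}\Big)\Big\|_4\le\mathcal E_t .
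\]
The $\M$-valued random variables form a closed convex subset of $L^4$. By Minkowski's inequality, $F$ acting pointwise is $\kappa$-well-posed on this set. For large $t$ we have $\kappa\eps(w_n)\le1/16$. We may therefore apply Theorem~\ref{th:main} in $L^4$, with the fixed law $w_n$ and time origin $t-Ln$. By \eqref{eq:ind}, $D\le4Mt^{-p}$. We obtain
\[
\|y_t-x^*\|_4\le\big(M/8+C+o(1)M\big)t^{-p}.
\]
Choose $t_1$, independently of $M$, so that all the estimates apply and the last $o(1)$ is at most $1/8$ for $t\ge t_1$. Then choose $M\ge4C$ so large that \eqref{eq:ind} holds for $j<t_1$. For $t\ge t_1$ the bound is at most $\frac M2t^{-p}\le M(t+1)^{-p}$, which completes the induction.

Finally, \eqref{eq:ind} and \eqref{eq:w} give $\|x_t-x^*\|_4=O(t^{-p})$. With \eqref{eq:track}, this gives $\|\theta_t-\theta^*\|_4=O(t^{-p})$. Since $4p>1$, the series $\sum_t\|\theta_t-\theta^*\|^4$ has finite expectation. Hence $\theta_t\to\theta^*$ almost surely.
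\end{proof}

\subsection{Proof of Corollary~\ref{cor:sarsa}}\label{app:sarsa}
\begin{proof}
For each $\theta$, some power of $P_\theta$ has a positive column, and this persists near $\theta$. Compactness of $\Theta$ gives Assumption~\ref{as:mix}. The distribution $\mu_\theta$ is $C^1$, as the solution of a nonsingular linear system.

Under every $m\in\M$, the pairs $(S,A)$ and $(S',A')$ have the same distribution. As in \citet{tvr}, the Cauchy--Schwarz inequality gives
\[
v^\top B_mv\ge(1-\gamma)\E_m[(\phi^\top v)^2]\ge(1-\gamma)c_0\|v\|^2 .
\]
Since $\bar f(\theta,m)=\E_m[r\phi]-B_m\theta$, Assumption~\ref{as:learn} holds with $G(m)=B_m^{-1}\E_m[r\phi]\in\Theta$. This formula is smooth near $\M$, and $DG(m)[\xi]=B_m^{-1}\bar f(G(m),\xi)$. The matrices $DF=D\mu\,DG$ and $J=DG\,D\mu$ have the same nonzero eigenvalues. Lemma~\ref{lem:wp} and Theorem~\ref{th:rl} now apply.
\end{proof}

\section{Proof of Theorem~\ref{th:fifo}: Oscillation under Uniform Replay}\label{app:fifo}
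We extend coordinates to all $i\in\mathbb Z$ by $\theta^{i+d}=-\theta^i$, and do the same for other vectors. Given $i$, the action is independent of $\sigma$ and has mean $\tanh(\beta\theta^i)$. Consequently every $m\in\M$ has $\E_m[\phi\phi^\top]=\frac2dI$, and
\begin{equation}\label{eq:ring}
\bar f(\theta,m)=\tfrac2d\big(G(m)-\theta\big),\qquad G(\mu_\theta)^{i+1}=\tanh(\beta\theta^i),
\end{equation}
where $G(m)=\frac d2\E_m[r\phi]$ is linear in $m$.

\subsection{Harmonic Replay}
Here $P_\theta(o,\cdot)=\mu_\theta$, so Assumptions~\ref{as:mix} and~\ref{as:learn} hold. The nonzero eigenvalues of $DF$ are those of
\[
J=DG\,D\mu=\sum_{i=1}^dc_i\,e_{i+1}e_i^\top,\qquad c_i=\beta/\cosh^2(\beta\theta^i)>0 .
\]
Since $J^d=-(\prod_ic_i)I$, no eigenvalue is real and nonnegative. Lemma~\ref{lem:wp} and Theorem~\ref{th:rl} give part 1, with $\theta^*=0$. \qed

\subsection{A Deterministic Wave}
For part 2 we show that a change of sign travels around the ring forever. Put
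\[
\eta=10^{-5},\qquad\delta=10^{-3},\qquad\lambda_t=2\alpha_t/d,\qquad T_t=N_t+1/\lambda_t .
\]
For large $t_0$ and every schedule, $T_1\ge4000$ and $0\le T_{t+1}-T_t\le2$. The \emph{window} at time $t$ is $\{t-N_t,\dots,t-1\}$. Its left endpoint is nondecreasing in $t$.

\begin{lemma}[Persistent wave]\label{lem:wave}
Let $\psi_t,v_t\in[-1,1]^d$ with $\psi_0=\psi_1=(-1,\dots,-1)$. Suppose that $v^i_t=\operatorname{sign}\psi^i_t$ whenever $|\psi^i_t|\ge\eta$. Suppose also that, for $t\ge1$ and $i\in\mathbb Z$,
\begin{equation}\label{eq:psi}
\psi^{i+1}_{t+1}=(1-\lambda_t)\psi^{i+1}_t+\lambda_t\bar v^i_t,\qquad\bar v^i_t=\frac1{N_t}\sum_{k=1}^{N_t}v^i_{t-k}.
\end{equation}
Then every coordinate of $\psi_t$ is infinitely often at least $1-\delta$, and infinitely often at most $-1+\delta$.
\end{lemma}
\begin{proof}
Let $s_0=s_0'=1$. Let $s_{i+1}$ be the first $t\ge s_i$ with $\psi^{i+1}_t>-\eta$, and let $s'_{i+1}$ be the first $t\ge s_{i+1}$ with $\psi^{i+1}_t\ge\eta$. A time that does not exist is $\infty$. We prove by induction that $s_i$ is finite and that the following statements hold.
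\begin{itemize}
\item[$(A_i)$] $\psi^{i+1}_{s_i}\le-1+\delta$, and at most $\delta T_{s_i}$ entries of $v^i$ in the window at time $s_i$ differ from $-1$.
\item[$(B_i)$] $s_{i+1}>s_i+T_{s_i}/5$.
\item[$(C_i)$] $s_i'\le s_i+T_{s_i}/30$, and $v^i=1$ on $[s_i',s_{i+d})$.
\end{itemize}
The statements $(A_i)$ and $(B_i)$, with $\psi^{i+d}=-\psi^i$, give the lemma.

\textbf{Start.} By the definition of $s_i$ and \eqref{eq:psi}, successively for $i=1,\dots,d$ we have $v^i=-1$ on $[0,s_i)$. For $i<d$ this gives $\psi^{i+1}=-1$ on $[0,s_i]$. So $(A_i)$ holds for $1\le i<d$ once $s_i$ is finite. Since $v^0=-v^d$, statement $(C_0)$ holds. Statement $(A_0)$ holds because $N_1=1\le\delta T_1$.

\textbf{$(A_i)$ implies $(B_i)$.} Let $s=s_i$, $T=T_s$ and $s\le t\le s+T/5$. If $1/\lambda_s\ge T/2$, each step raises $\psi^{i+1}$ by at most $4/T$. Otherwise $N_s\ge T/2$. The window at time $t$ has at most $\delta T+T/5$ entries other than $-1$, so in that case $\bar v^i_t\le-1/5+4\delta$. In both cases $\psi^{i+1}_t\le-1/5+4\delta<-\eta$.

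\textbf{Forgetting.} Suppose that $v^i$ equals a constant $\chi\in\{\pm1\}$ on $[t_1,t_3)$. Suppose also that $\sum1/T_t\ge\tau$ on each of $[t_1,t_2)$ and $[t_2,t_3)$. From time $t_1$ on, each step multiplies the fraction of the window that precedes $t_1$ by at most $1-1/(N_t+1)\le1-1/T_t$. On $[t_2,t_3]$ this fraction is therefore at most $e^{-\tau}$. Since $\lambda_t\ge1/T_t$, we get
\begin{equation}\label{eq:forget}
|\psi^{i+1}_{t_3}-\chi|\le4e^{-\tau}.
\end{equation}

Now assume all statements up to index $i$.

\textbf{Finiteness of $s_{i+1}$.} If $s_{i+1}=\infty$, then $v^i=1$ on $[s_i',\infty)$ by $(C_i)$. Since $\sum_t1/T_t=\infty$, \eqref{eq:forget} gives $\psi^{i+1}_t\to1$, a contradiction.

\textbf{Proof of $(A_{i+1})$ and $(B_{i+1})$.} By the start, we may assume $j=i+1-d\ge0$. By $(B_j)$ and $(C_j)$, we have $v^{i+1}=-v^j=-1$ on $[s_{j+1},s_{i+1})$. This interval consists of $120$ intervals $[s_l,s_{l+1})$. On each of them $\sum1/T_t\ge1/7$, by $(B_l)$ and $T_{t+1}\le T_t+2$. The forgetting estimate with $\tau=60/7$ gives $(A_{i+1})$, because $4e^{-60/7}<\delta$. Then $(B_{i+1})$ follows.

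\textbf{Proof of $(C_{i+1})$.} Write $s=s_i$, $s'=s_i'$, $r=s_{i+1}$ and $T=T_r$. Let $h=\lfloor T/60\rfloor$, so that $h\ge T/61$. We abbreviate $\psi=\psi^{i+1}$ and $\bar v=\bar v^i$. We know that $r-s'>T_s/6$ and that $s_{i+d}\ge s_{i+2}>r+2h$. For $s'\le t<s_{i+d}$ the entering value is $1$, so
\begin{equation}\label{eq:inc}
\bar v_{t+1}-\bar v_t=\begin{cases}(1-\bar v_t)/N_{t+1}&\text{if }N_{t+1}=N_t+1,\\ (1-v^i_{t-N_t})/N_{t+1}&\text{if }N_{t+1}=N_t.\end{cases}
\end{equation}
Thus $\bar v$ is nondecreasing on $[s',s_{i+d}]$. Since $\psi_{r-1}\le-\eta<\psi_r$, we have $\bar v_r\ge\bar v_{r-1}\ge\psi_r$. By induction on $t$, $\bar v_t\ge\psi_t$ and $\psi$ is nondecreasing on $[r,s_{i+d}]$.

We claim that $\bar v_{r+h}\ge1/300-\eta$. We may assume that $\bar v_t\le1/2$ on $[r,r+h]$. Then the window at each such $t$ contains a time before $s$. Indeed, suppose that it lies in $[s,t)$. If it misses $[s,s')$, then $\bar v_t=1$. If it meets $[s,s')$, it has at least $T_s/6$ entries, of which at most $T_s/30$ differ from $1$, and so $\bar v_t\ge3/5$.

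It follows that every entry evicted during these $h$ steps was in the window at time $s$. By $(A_i)$, all but at most $\delta T$ of them equal $-1$. Apart from these exceptions, \eqref{eq:inc} shows that each step raises $\bar v$ by at least $1/(2N_{t+1})\ge1/(4T)$. Hence
\[
\bar v_{r+h}\ge-\eta+\frac{h-\delta T}{4T}\ge\frac1{300}-\eta ,
\]
as claimed. During the next $h$ steps $\lambda_t\ge1/(2T)$, so
\[
\psi_{r+2h}+\eta\ge\frac{1-e^{-1/122}}{300}>2\eta .
\]
Therefore $s'_{i+1}\le r+T/30$. By monotonicity, $\psi\ge\eta$ on $[s'_{i+1},s_{i+d}]$. On $[s_{i+d},s_{i+d+1})$ we have $\psi=-\psi^{i+d+1}\ge\eta$ by the definition of $s_{i+d+1}$. This proves $(C_{i+1})$.
\end{proof}

\subsection{The Algorithm Follows the Wave}
We use $y_t,x_t,m_t$ as in Appendix~\ref{app:rl}, now with uniform weights. Let
\[
n_t=Y_t-\bar f(\theta_t,x_t)=\big[Y_t-\bar f(\theta_t,m_t)\big]+\bar f(\theta_t,m_t-x_t).
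\]
Call an interval $I$ of times \emph{short} if $\sum_{s\in I}\alpha_s\le2$. We claim that
\begin{equation}\label{eq:short}
\Lambda:=\sup_{I\text{ short}}\Big\|\sum_{s\in I}\alpha_sn_s\Big\|_\infty\to0
\end{equation}
in probability as $t_0\to\infty$, uniformly over schedules.

The bracketed terms are bounded martingale differences, and $\sum_s\alpha_s^2\to0$ as $t_0\to\infty$. Doob's inequality handles their contribution.

For the remaining terms, note that in this example $\xi_j=\mathbf 1_{O_j}-y_j$ are bounded martingale differences. For a short interval $I=[t,t']$,
\[
\sum_{s\in I}\alpha_s(m_s-x_s)=\sum_jc_j\xi_j,\qquad c_j=\sum_{s\in I,\,s>j}\alpha_sw_{s,s-j}.
\]
The $c_j$ are deterministic and satisfy $\sum_jc_j\le2$. Since $w_{s,k}\le1/k$, they also satisfy $c_j\le\alpha_t(1+\ln t')$. For large $t_0$, shortness forces $t'\le2(t+t_0)$. By Azuma's inequality, the norm of the sum exceeds a given $\varrho>0$ with probability at most
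\[
C\exp\big(-\varrho^2(t+t_0)^a/(C\ln(t+t_0))\big).
\]
The sum of these bounds over all $t\ge1$ and $t'\le2(t+t_0)$ tends to zero. On a short interval, $f(\theta_s,o)$ is bounded and has total variation at most $C$. Summation by parts now gives \eqref{eq:short}.

Define $z_1=0$ and $z_{t+1}=(1-\lambda_t)z_t+\alpha_tn_t$. Then
\[
z_{t+1}=\sum_{s\le t}\alpha_sn_s\prod_{s<r\le t}(1-\lambda_r).
\]
Cut $[1,t]$, backward from $t$, into short blocks numbered $j=0,1,\dots$, so that all but the last have step-size sum at least one. On block $j$ the products are monotone in $s$ and at most $e^{-2j/d}$. Summation by parts on each block gives $\sup_t\|z_t\|_\infty\le C\Lambda$. Hence the event $\sup_t\|z_t\|_\infty\le\eta/4$ has probability tending to one, uniformly over schedules. We work on this event.

Define $\psi$ and $v$ recursively by \eqref{eq:psi}, with $\psi_0=\psi_1=\theta_0$ and
\[
v^i_t=\begin{cases}\operatorname{sign}\psi^i_t&\text{if }|\psi^i_t|\ge\eta,\\ \tanh(\beta\theta^i_t)&\text{otherwise.}\end{cases}
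\]
We show by induction that $\|\theta_t-\psi_t-z_t\|_\infty\le\eta/4$ for $t\ge1$. Suppose that this holds up to time $t$. For $j\le t$ we then have $\|\theta_j-\psi_j\|_\infty\le\eta/2$. Since $\tanh(\beta\eta/2)\ge1-\eta/4$, it follows that $|v^i_j-\tanh(\beta\theta^i_j)|\le\eta/4$. By \eqref{eq:ring}, $|G(x_t)^{i+1}-\bar v^i_t|\le\eta/4$. Before projection, the update is
\[
\theta_t+\alpha_tY_t=(1-\lambda_t)\theta_t+\lambda_tG(x_t)+\alpha_tn_t .
\]
This point is within $\eta/4$ of $\psi_{t+1}+z_{t+1}$ in every coordinate. It lies in $\Theta$, so the projection is inactive and the induction closes.

Thus $\|\theta_t-\psi_t\|_\infty\le\eta/2$ for all $t$, and Lemma~\ref{lem:wave} gives part 2 of the theorem. \qed

\end{document}
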